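# The last iterate of the CoMirror algorithm: optimal rates from an increasing tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoMirror algorithm minimizes a convex Lipschitz function over a simple compact convex set, subject to a convex Lipschitz constraint. Its known efficiency estimates concern a selected or averaged iterate. We show that if the horizon $n$ is fixed in advance, the stepsizes decrease linearly and the feasibility tolerance *increases* suitably, then the last iterate has objective error and constraint violation $O(1/\sqrt n)$. No constraint qualification is needed. In the Euclidean setting, the bound on the objective error equals the exact lower bound for subgradient methods. Without knowledge of $n$, an adaptive tolerance gives $O(\ln^4 n/\sqrt n)$ at every iterate. By contrast, for prescribed stepsizes and prescribed nonincreasing tolerances, the best dimension-free Euclidean rates are $\sqrt{\ln n/n}$ when $n$ is known and $n^{-1/3}$ when it is not.

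**Keywords:** Convex optimization; Functional constraints; Mirror Descent; Last iterate

## 1. Introduction

We study the problem

$$(\mathrm P):\qquad f_*=\min\{f(x): g(x)\le 0,\ x\in X\},$$

where $X\subseteq\mathbb R^d$ is compact and convex, and $f,g$ are convex with Lipschitz constants $L_f,L_g$. A classical approach, due to Polyak [14] and to Nemirovsky and Yudin [11], switches between two kinds of steps. It uses a subgradient of $f$ when $g(x_k)$ is at most a tolerance $\varepsilon$, and a subgradient of $g$ otherwise.

The $\varepsilon$-CoMirror method of Beck, Ben-Tal, Guttmann-Beck and Tetruashvili [3] takes these steps in the geometry of a Bregman distance

$$B_\omega(u,x)=\omega(u)-\omega(x)-\langle\nabla\omega(x),u-x\rangle ,$$

where $\omega$ is $\alpha$-strongly convex. Let $\Theta=\max_{u,x\in X}B_\omega(u,x)$. For stepsizes of order $1/\sqrt k$, the main result of that paper [3, Theorem 2.1] is

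$$\min\Big\{\min_{k\le n:\ g(x_k)\le\varepsilon}f(x_k)-f_*,\ \varepsilon\Big\}\le C\max\{L_f,L_g\}\sqrt{\frac{\Theta}{\alpha n}},\qquad C\approx2.89. \tag{1.1}$$

Bayandina et al. [2] obtained the constant $\sqrt2$ for a weighted average of the iterates. Other stepsizes and weights are treated in [1,12], stochastic problems in [9], and a softened switch in [16]. These guarantees also concern selected or averaged iterates. The order $1/\sqrt n$ cannot be improved in high dimension [11]. We ask whether it holds at the point $x_n$ where the method stops.

Without the functional constraint, this question is well understood. Shamir and Zhang [15] bounded the last-iterate error by $O(\ln n/\sqrt n)$, and Jain, Nagaraj and Netrapalli [7] removed the logarithm for known $n$. Zamani and Glineur [17] attained the exact Euclidean lower bound of [6] with linearly decreasing stepsizes, and Liu and Zhou [10] obtained the optimal order for Mirror Descent. For prescribed stepsizes that do not depend on $n$, the optimal order is $\sqrt{\ln n/n}$ [8]. Building an average into the iteration avoids this loss [13].

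These results apply to (P) through an exact penalty, but only if a Lagrange multiplier exists and a bound on it is known. The closest constrained result we know is due to Boob and Khalafi [5]. They prove an $O(1/\sqrt n)$ last-iterate rate for a primal-dual augmented Lagrangian method, whose analysis also rests on a multiplier.

Switching creates a new difficulty. During a long run of constraint steps the objective is never consulted, and it can grow by a constant. In fact, after the $O(1/\varepsilon^2)$ iterations prescribed in [3], the last iterate can have an error that does not vanish with $\varepsilon$.

We overcome this by letting the tolerance increase, with no change to the form of the iteration. Let $R=\sqrt{2\Theta/\alpha}$. For known $n$, Theorem 2.1 gives

$$\max\Big\{\frac{f(x_n)-f_*}{L_f},\ \frac{g(x_n)}{L_g}\Big\}\le\Big(2+\frac{\ln n}{n}\Big)\frac{R}{\sqrt n}. \tag{1.2}$$

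Compared with (1.1), both minima disappear and the two Lipschitz constants are separated. The leading constant becomes $2\sqrt2\approx2.83$, which is twice the constant known for averages. In the Euclidean setting, Theorem 2.2 reduces the objective bound to exactly $L_fR/\sqrt n$, which is unimprovable. We do not know whether the factor 2 in the constraint bound can be lowered.

The last-iterate rates proved in this paper are as follows.

| Tolerance | $n$ known | $n$ unknown |
|---|---|---|
| Prescribed and nonincreasing (Euclidean; exact dimension-free order over all prescribed stepsizes) | $\sqrt{\ln n/n}$ | $n^{-1/3}$ |
| Allowed to increase (general $\omega$) | $O(1/\sqrt n)$ | $O(\ln^4n/\sqrt n)$, with an adaptive tolerance |

Section 2 establishes the second row, and shows that $x_n$ can be made exactly feasible under Slater's condition. Section 3 establishes the first row.

## 2. Functional constraints with a varying tolerance

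We work under the assumptions of [3].

- The set $X$ is compact and convex, and (P) has an optimal solution $x^*$.
- The functions $f,g$ are convex and subdifferentiable on $X$. Their subgradients satisfy $\|f'(x)\|_*\le L_f$ and $\|g'(x)\|_*\le L_g$, where $\|\cdot\|_*$ is dual to a given norm $\|\cdot\|$.
- The function $\omega$ is continuously differentiable near $X$ and $\alpha$-strongly convex on $X$ with respect to $\|\cdot\|$.

Write

$$\bar f=\frac{f-f_*}{L_f},\qquad \bar g=\frac g{L_g},\qquad F=\max\{\bar f,\bar g\},\qquad D=\frac{B_\omega}{\alpha}.$$

The functions $\bar f,\bar g,F$ are convex and 1-Lipschitz on $X$. Moreover, $F(x^*)=0$ and $D(u,x)\ge\frac12\|u-x\|^2$.

### 2.1. The $(\varepsilon_k)$-CoMirror method

The method depends on step lengths $h_k>0$ and tolerances $\varepsilon_k$.

> **$(\varepsilon_k)$-CoMirror**
>
> **Initialization:** choose $x_1\in X$.
>
> **Step $k=1,2,\dots$:** If $g(x_k)\le\varepsilon_k$, set $e_k=f'(x_k)$ and $L=L_f$ (*objective step*). Otherwise set $e_k=g'(x_k)$ and $L=L_g$ (*constraint step*). Choose $\ell_k>0$ with $\|e_k\|_*\le\ell_k\le L$, put $v_k=e_k/\ell_k$, and compute
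> $$x_{k+1}=\arg\min\{h_k\langle v_k,x\rangle+D(x,x_k):x\in X\}.$$

The method of [3] corresponds to $\varepsilon_k\equiv\varepsilon$, $\ell_k=\|e_k\|_*$ and $h_k=\sqrt{\Theta/(\alpha k)}$. We start from the standard one-step inequality, which holds for any positive step length.

**Lemma 2.1** ([3, proof of Lemma 2.2]). *For every $u\in X$,*

$$D(u,x_{k+1})\le D(u,x_k)-h_k\langle v_k,x_k-u\rangle+\tfrac12h_k^2. \tag{2.1}$$

*In particular, $D(x_k,x_{k+1})\le\frac12h_k^2$ and $\|x_{k+1}-x_k\|\le h_k$.*

Let $\varphi_k=\bar f$ at an objective step and $\varphi_k=\bar g$ at a constraint step. The subgradient inequality gives

$$\langle v_k,x_k-z\rangle\ge\varphi_k(x_k)-\varphi_k(z) \tag{2.2}$$

whenever the right-hand side is nonnegative. If $\ell_k=L$, it holds for every $z\in X$.

Suppose that $\varepsilon_k=L_g\delta_k$. Then $F(x_k)>\delta_k$ forces $\varphi_k(x_k)>\delta_k$, whichever kind of step is taken. Since $\varphi_k\le F$, we obtain

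$$F(z)\le\delta_k<F(x_k)\quad\Longrightarrow\quad\langle v_k,x_k-z\rangle\ge\delta_k-F(z). \tag{2.3}$$

Thus $v_k$ need not be a subgradient of $F$, but it behaves like one at the single level $\delta_k$. The next lemma shows that this suffices if the levels increase at the right speed.

The use of earlier iterates as reference points goes back at least to [15], and last visits to a level are used in [4]. Sums of the form $\sum h_k^2/H_k$ occur in the unconstrained bounds of [10]. Here such partial sums serve as the tolerances.

**Lemma 2.2.** *Let $i\le n$ and $H_k=h_k+\dots+h_n$. Let $\delta_{k+1}=\delta_k+h_k^2/(2H_{k+1})$ for $i\le k<n$. Let $\Phi$ be 1-Lipschitz on $X$, and assume that*

*(a) $\Phi(u)+D(u,x_i)/H_i\le\delta_i$ for some $u\in X$;*

*(b) implication (2.3) holds with $\Phi$ in place of $F$, for all $i\le k<n$ and $z\in X$.*

*Then $\Phi(x_n)\le\delta_n+h_n/2$.*

**Proof.** Starting from $z_i=u$, we construct points $z_k\in X$ with

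$$\Phi(z_k)+\frac{D(z_k,x_k)}{H_k}\le\delta_k. \tag{2.4}$$

If $\Phi(x_k)\le\delta_k$, take $z_{k+1}=x_k$. Then (2.4) holds at $k+1$ because $D(x_k,x_{k+1})\le h_k^2/2$.

Otherwise take $z_{k+1}=z_k$, and put $\rho=\delta_k-\Phi(z_k)\ge0$. By (2.1), (2.4) and (b),

$$D(z_k,x_{k+1})\le H_k\rho-h_k\rho+\tfrac12h_k^2=H_{k+1}(\rho+\delta_{k+1}-\delta_k).$$

This is (2.4) at $k+1$.

Finally,

$$\Phi(x_n)\le\Phi(z_n)+\|x_n-z_n\|\le\Phi(z_n)+\frac{\|x_n-z_n\|^2}{2h_n}+\frac{h_n}2\le\delta_n+\frac{h_n}2.\qquad\square$$

We can now prove the main efficiency estimate.

**Theorem 2.1.** *Fix $n\ge2$ and $R>0$ with $D(x^*,x_1)\le R^2/2$; for instance, $R=\sqrt{2\Theta/\alpha}$. Let $b=Rn^{-3/2}$ and*

$$h_k=b(n-k+1),\qquad \varepsilon_k=L_g\,b\Big(n+k-\frac32+\sum_{i=1}^{k-1}\frac1{n-i}\Big). \tag{2.5}$$

*Then*

$$f(x_n)-f_*\le L_f\eta_n,\qquad g(x_n)\le L_g\eta_n,\qquad\text{where }\ \eta_n=\Big(2+\frac{\ln n}n\Big)\frac R{\sqrt n}.$$

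**Proof.** Put $\delta_k=\varepsilon_k/L_g$. Since $H_k=b(n-k+1)(n-k+2)/2$,

$$\frac{h_k^2}{2H_{k+1}}=b\Big(1+\frac1{n-k}\Big)=\delta_{k+1}-\delta_k,\qquad \frac{R^2}{2H_1}=\frac{bn^2}{n+1}\le b\Big(n-\frac12\Big)=\delta_1 .$$

By (2.3), Lemma 2.2 applies with $\Phi=F$, $i=1$ and $u=x^*$. It gives

$$F(x_n)\le b\Big(2n-1+\sum_{i=1}^{n-1}\frac1i\Big)\le b(2n+\ln n)=\eta_n.\qquad\square$$

The tolerance (2.5) roughly doubles during the run. No value of $f$ is computed, and if the subgradients are normalized by their norms, $L_f$ need not be known.

Exact feasibility follows by tightening the constraint as in [3, Section 2.2]. The differentiability and strong convexity of $g$ assumed there are not needed.

**Corollary 2.1.** *Let $R=\sqrt{2\Theta/\alpha}$, and let $\tilde x\in X$ satisfy $g(\tilde x)<0$. Run the method of Theorem 2.1 with every tolerance lowered by $L_g\eta_n$. If $L_g\eta_n\le|g(\tilde x)|$, then*

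$$g(x_n)\le0,\qquad f(x_n)-f_*\le\Big(L_f+L_g\frac{f(\tilde x)-f_*}{|g(\tilde x)|}\Big)\eta_n .$$

**Proof.** This is the method of Theorem 2.1 applied to the constraint $g+L_g\eta_n\le0$. With $\theta=L_g\eta_n/|g(\tilde x)|$, the point $(1-\theta)x^*+\theta\tilde x$ satisfies that constraint. Hence the optimal value of the tightened problem is at most $f_*+\theta(f(\tilde x)-f_*)$, and Theorem 2.1 gives both claims. $\square$

### 2.2. The Euclidean setting

Let $\|\cdot\|=\|\cdot\|_2$, $\omega=\frac12\|\cdot\|^2$ and $\alpha=1$, and suppose that $\|x_1-x^*\|\le R$. In sufficiently high dimension, any method that takes $n-1$ steps in the span of the observed subgradients has worst-case objective error at least $L_fR/\sqrt n$. This holds even without a functional constraint [6]; see also [17, Section 5.1].

We now attain this bound for (P). The step lengths, and the update of the reference point in Case 3 below, are those of [17].

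**Theorem 2.2.** *In the Euclidean setting, fix $n\ge2$ and let $b=Rn^{-3/2}$. For $k<n$ set*

$$h_k=b(n-k),\qquad\varepsilon_k=L_gK_k\gamma_k,\qquad\text{where }\ K_k=2+\frac1{n-k},\quad\gamma_k=\frac{b(n+k-1)}2 .$$

*Then*

$$f(x_n)-f_*\le\frac{L_fR}{\sqrt n},\qquad g(x_n)\le C_n\frac{L_gR}{\sqrt n},$$

*where $C_n\le3$ and $C_n=2+O(n^{-1/3})$.*

**Proof.** Set $K_n=3$, $\gamma_n=b(2n-1)/2$ and $F_k=\max\{\bar f,\bar g/K_k,0\}$. Each $F_k$ is convex and 1-Lipschitz, and $F_{k+1}\le F_k$. Writing $m=n-k+1$, we construct $z_k\in X$ with

$$F_k(z_k)+\frac{\|x_k-z_k\|^2}{2bm^2}\le\gamma_k. \tag{2.6}$$

For $k=1$ take $z_1=x^*$, noting that $R^2/(2bn^2)=\gamma_1$. For the inductive step we use $h_k=b(m-1)$ and $\gamma_{k+1}=\gamma_k+b/2$. It suffices to prove (2.6) at $k+1$ with $F_k$ in place of $F_{k+1}$.

*Case 1: $F_k(x_k)\le\gamma_k$.* Take $z_{k+1}=x_k$ and use $\|x_{k+1}-x_k\|\le h_k$.

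*Case 2: step $k$ is a constraint step.* Take $z_{k+1}=z_k$ and put $\rho=\gamma_k-F_k(z_k)\ge0$. By (2.2), $\langle v_k,x_k-z_k\rangle\ge K_k\rho$. Since $h_kK_k=b(2m-1)$, Lemma 2.1 gives the required inequality

$$\|x_{k+1}-z_k\|^2\le2bm^2\rho-2b(2m-1)\rho+h_k^2=2b(m-1)^2(\rho+b/2).$$

*Case 3: step $k$ is an objective step and $F_k(x_k)>\gamma_k$.* Then $F_k(x_k)=\bar f(x_k)$, so (2.2) gives

$$\langle v_k,x_k-z_k\rangle\ge\pi:=F_k(x_k)-F_k(z_k)>0.$$

Take $z_{k+1}=z_k+(x_k-z_k)/m$. By convexity, $F_k(z_{k+1})\le F_k(z_k)+\pi/m$. Since $x_k-z_{k+1}=\frac{m-1}m(x_k-z_k)$, Lemma 2.1 gives

$$\frac{\|x_{k+1}-z_{k+1}\|^2}{2b(m-1)^2}\le\frac{\|x_k-z_k\|^2}{2bm^2}-\frac\pi m+\frac b2 .$$

Adding the last two inequalities completes the induction.

By (2.6) and Lipschitz continuity, $F_k(x_k)\le\gamma_k+bm^2/2$. For $k=n$ this reads $F_n(x_n)\le bn=R/\sqrt n$. That proves the objective bound and the constraint bound with constant 3.

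For $2\le m\le n$ we also have $\|x_n-x_k\|\le bm^2/2$, and hence

$$\bar g(x_n)\le K_k\Big(\gamma_k+\frac{bm^2}2\Big)+\frac{bm^2}2\le bn\Big(2+\frac1{m-1}+\frac{2m^2}n\Big).$$

For $n\ge3$, choose $m=1+\lceil n^{1/3}\rceil$. $\square$

### 2.3. An unknown number of iterations

We return to a general $\omega$. If $n$ is unknown, the tolerance cannot increase forever. Instead we let it increase during each run of constraint steps, and reset it after each objective step.

Let $c_k=k-p$, where $p$ is the latest objective step before $k$, and $p=0$ if there is none. If the tolerance is logarithmic in $c_k$, the number of constraint steps per objective step is roughly exponential in $g$. The method then imitates the classical exponential penalty. The constants below are not optimized, and the result is of asymptotic interest.

**Theorem 2.3.** *Let $R=\sqrt{2\Theta/\alpha}$, take $\ell_k=L$ at every step, and set*

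$$h_k=\frac R{\sqrt k},\qquad s_k=100(1+\ln k)^3h_k,\qquad\varepsilon_k=L_gs_k(3+\ln c_k).$$

*Then for every $n\ge1$,*

$$\max\Big\{\frac{f(x_n)-f_*}{L_f},\frac{g(x_n)}{L_g}\Big\}\le(4+\ln n)s_n\le\frac{100R(4+\ln n)^4}{\sqrt n}.$$

**Proof.** Fix $n$ and write

$$\Lambda=1+\ln n,\quad h=h_n,\quad s=s_n,\quad\kappa=8h\Lambda,\quad\sigma(c)=s(3+\ln c).$$

Since $F\le R$ on $X$, we may assume $(3+\Lambda)s<R$. Then $n>400^2$, $\Lambda>12$ and $2\kappa\le s/2$.

Let $W=\lceil R^2/(hs)\rceil$. As $R^2/(hs)=nh/s>3$, we have $3W\le4nh/s\le n/2$. Let $J=\{n-3W,\dots,n\}$. The sequence $s_k$ decreases on $J$, and $(1-t)^{-1/2}\le1+t$ for $0\le t\le\frac12$. So for $k\in J$,

$$h\le h_k\le(1+4h/s)h\le\sqrt2\,h,\qquad s\le s_k\le s+4h, \tag{2.7}$$

and therefore

$$\sigma(c_k)\le\varepsilon_k/L_g\le\sigma(c_k)+\kappa. \tag{2.8}$$

*Step 1: constraint steps cannot raise $g$ much.* Let $p\le p'$ lie in $J$, and suppose that all steps strictly between them are constraint steps. We claim that

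$$\bar g(x_{p'})\le\bar g(x_p)+\kappa. \tag{2.9}$$

For $p<p'$, apply Lemma 2.2 on the indices $p+1,\dots,p'$, with $\Phi=\bar g-\bar g(x_p)$, $u=x_p$ and $\delta_{p+1}=h_p^2/(2H_{p+1})$. Its hypotheses follow from Lemma 2.1 and (2.2). By (2.7), the resulting bound is at most $\sum_{k=p}^{p'-1}h/(p'-k)+h\le\kappa$.

*Step 2: division into rounds.* The set $J$ cannot contain $W$ consecutive constraint steps. Otherwise, summing (2.1) over them with $u=x^*$ would give $3shW\le R^2/2+h^2W$, whereas $shW\ge R^2$ and $s>h$.

Hence the objective steps $p_0<\dots<p_M$ in $J\setminus\{n\}$ satisfy $p_M-p_0\ge W$. For $1\le r\le M$, *round $r$* consists of the steps $p_{r-1}+1,\dots,p_r$. Put

$$a_r=p_r-p_{r-1},\qquad m_r=a_r-1,\qquad y_r=x_{p_r},\qquad T_r=a_r+\dots+a_M.$$

If $m_r\ge1$, then step $p_r-1$ is a constraint step with counter $m_r$. So (2.8) and (2.9) give

$$\bar g(y_r)\le\sigma(a_r)+\kappa,\qquad\bar g(x_k)\ge\sigma(m_r)-\kappa\quad(p_{r-1}<k<p_r). \tag{2.10}$$

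Define

$$\xi_r=\frac1{2\Lambda^2}\sum_{i=1}^r\frac{a_i}{T_i},\qquad\beta_r=3s+s\sum_{i=1}^r\frac1{M-i+1}.$$

Each of the two sums is at most $\sum_{t\le n}1/t\le\Lambda$. Thus $\xi_r\le1/(2\Lambda)$ and $\beta_r\le(3+\Lambda)s$. Exchanging the order of summation shows that, for $1\le q<M$,

$$\sum_{r>q}a_r(\xi_r-\xi_q)=\frac{T_{q+1}}{2\Lambda^2},\qquad\sum_{r>q}(\beta_r-\beta_q)=s(M-q). \tag{2.11}$$

Call round $r$ *good* if $\bar f(y_r)+(1-\xi_r)sa_r\le\beta_r$, and set

$$Q_r(z)=\sum_{k=p_{r-1}+1}^{p_r}\frac{h_k}h\langle v_k,x_k-z\rangle .$$

*Step 3: the last round is good.* First suppose that no round is good. By (2.2), the product $\langle v_k,x_k-x^*\rangle$ exceeds $3s$ at each constraint step, and exceeds $3s-sa_r$ at step $p_r$. With (2.7), this gives

$$Q_r(x^*)\ge(3-\sqrt2)sa_r\ge\tfrac32sa_r.$$

Summing (2.1) yields $\frac32shT_1\le R^2/2+h^2T_1$. This is impossible, because $shT_1\ge R^2$ and $s>h$.

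Now let $q$ be the last good round, and suppose that $q<M$. Let $r>q$. By (2.2) and (2.10), the product $\langle v_k,x_k-y_q\rangle$ is at least

$$\begin{cases}\big[\beta_r-\beta_q+(1-\xi_q)sa_q\big]-(1-\xi_r)sa_r,&k=p_r,\\[2pt] s\ln m_r-\big[s\ln a_q+2\kappa\big],&p_{r-1}<k<p_r.\end{cases}$$

Each bound is a difference of two nonnegative terms. Over the round, the subtracted terms total at most $2s\Lambda a_r$. By (2.7), replacing the weights $h_k/h$ by 1 therefore costs at most $(4h/s)\cdot2s\Lambda a_r=\kappa a_r$. With the convention $0\ln0=0$, we get

$$Q_r(y_q)\ge\beta_r-\beta_q+s\Big[(1-\xi_q)a_q+m_r\ln\frac{m_r}{a_q}-(1-\xi_r)a_r\Big]-3\kappa a_r .$$

The inequality $\ln t\le t-1$ implies $\rho a+m\ln(m/a)\ge m(1+\ln\rho)$ for $a,\rho>0$ and $m\ge0$. Apply it with $\rho=1-\xi_q$, and use $\ln(1-\xi_q)\ge-\xi_q-\xi_q^2$ and $m_r=a_r-1$. The result is

$$Q_r(y_q)\ge\beta_r-\beta_q-s+sa_r(\xi_r-\xi_q-\xi_q^2)-3\kappa a_r .$$

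By (2.11) and $\xi_q^2\le1/(4\Lambda^2)$,

$$\sum_{r>q}Q_r(y_q)\ge T_{q+1}\Big(\frac s{4\Lambda^2}-3\kappa\Big)=h\Lambda T_{q+1}.$$

On the other hand, summing (2.1) from $p_q$ to $p_M$ with $u=y_q$ bounds the same sum by $h(T_{q+1}+1)\le2hT_{q+1}$. This contradicts $\Lambda>12$, so round $M$ is good.

*Step 4: the remaining steps.* Let $m=n-1-p_M$. By (2.9) and (2.10),

$$\bar g(x_k)\le\sigma(a_M)+2\kappa\le(3+\Lambda)s\qquad(p_M\le k\le n).$$

For $k=n$ this is the required constraint bound.

If $m\ge1$, then step $n-1$ is a constraint step with counter $m$. Hence $\sigma(m)<\sigma(a_M)+2\kappa$, which gives $m\le2a_M$. The last inequality also holds if $m=0$. Therefore

$$\|x_n-y_M\|\le\sqrt2h(m+1)\le3\sqrt2\,ha_M\le(1-\xi_M)sa_M .$$

Since round $M$ is good and $\bar f$ is 1-Lipschitz, $\bar f(x_n)\le\beta_M\le(3+\Lambda)s$. $\square$

## 3. Nonincreasing tolerances

We now show that the rates of Section 2 cannot be reached by tuning the stepsizes alone. In this section the setting is Euclidean, $X$ has diameter 1, and $L_f=L_g=1$. The sequences $h_k>0$ and $\varepsilon_1\ge\varepsilon_2\ge\cdots$ are prescribed.

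Let $E_n$ be the supremum of $F(x_n)$ over all dimensions, problems, starting points and choices of subgradients. For a given $n$, write

$$S_j=\sum_{k=j}^{n-1}h_k,\qquad\Delta_j=\Big(\sum_{k=j}^{n-1}h_k^2\Big)^{1/2}.$$

The examples below use maxima of affine functions whose slopes have norm at most 1. We describe them with $\ell_k=1$, which loses no generality. Indeed, replace $X$ by $X\times\{0\}$ and each slope $v$ by $(v,\sqrt{1-\|v\|^2})$. The function values and iterates are unchanged, and every slope now has norm 1, which forces $\ell_k=1$.

### 3.1. Example I

The first example shows that the steps taken with a small tolerance must have large total length.

**Lemma 3.1.** *If $0<\eta\le\frac12$ and $E_n\le\eta$, then*

$$\sum_{k<n:\ \varepsilon_k<2\eta}h_k\ge\frac1{4\eta}. \tag{3.1}$$

**Proof.** Take $X=[0,1]$, $x_1=0$, $f=0$ and $g(x)=2\eta(1-x)$. The iterate moves only when $\varepsilon_k<2\eta$, and then by at most $2\eta h_k$. The inequality $g(x_n)\le\eta$ requires $x_n\ge\frac12$. $\square$

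### 3.2. Example II

In the second example, a final run of constraint steps drives the objective upward.

**Lemma 3.2.** *Let $j<n$, $0<a\le\frac14$ and $\varepsilon_j\le a/2$. Then*

$$E_n\ge\min\{\Delta_j/4,\ 1/2\}-2aS_{j+1}. \tag{3.2}$$

**Proof.** For $j\le k<n$ put

$$w_k=\frac{h_k}{\Delta_j},\qquad q_k=w_k\min\Big\{\frac{h_k}4,\frac{w_k}2\Big\},\qquad Z_k=q_k+\sum_{l=k+1}^{n-1}(q_l-2ah_l).$$

Since $\|w\|=1$, the number $Z_j$ equals the right-hand side of (3.2). Let $i$ be an index that maximizes $Z_k$.

The variables are $u=(u_j,\dots,u_{n-1})$ and $y$. Define

$$X=\prod_{k=j}^{n-1}\Big[0,\frac{w_k}2\Big]\times\Big[0,\frac{\sqrt3}2\Big],\qquad f=\max\{\langle w,u\rangle,\,-u_i\},$$

$$g=\varepsilon_i+a\psi+\tfrac12\max\{0,-u_j,\dots,-u_{n-1}\},\qquad\text{where }\ \psi=\langle w,u\rangle-y.$$

The set $X$ has diameter 1, and all slopes have norm at most 1. On $X$ we have $f=\langle w,u\rangle\ge0$ and $g=\varepsilon_i+a\psi$. The point $(0,\frac12)$ is feasible, so $f_*=0$.

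Start at the origin. Steps $k<i$ are objective steps; choosing the subgradient $(w,0)$ leaves the iterate at the origin. Step $i$ is also an objective step. There we choose the slope of the piece $-u_i$, which gives $\psi(x_{i+1})\ge q_i$.

We show by induction that, for $i<k\le n$, the coordinates $u_l$ of $x_k$ with $l\ge k$ vanish and

$$\psi(x_k)\ge q_i+\sum_{l=i+1}^{k-1}(q_l-2ah_l).$$

For $k<n$, the right-hand side equals $Z_i-Z_k+2ah_k>0$. Hence $g(x_k)>\varepsilon_i\ge\varepsilon_k$, and step $k$ is a constraint step. Since $u_k=0$, we may choose the slope of the piece containing $-u_k/2$.

This step raises $u_k$ to at least $\min\{h_k/4,w_k/2\}$. It does not raise any other $u_l$, and lowers each by at most $ah_kw_l$. It raises $y$ by at most $ah_k$. Thus $\psi$ changes by at least $q_k-2ah_k$, which completes the induction.

Finally, $f(x_n)\ge\psi(x_n)\ge Z_i\ge Z_j$. $\square$

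The use of two different subgradients at the origin is inessential. For small $\lambda>0$, add a coordinate $\tau\in[0,T]$ with $T=\lambda\sum_{k<i}h_k$, and shorten the range of $y$ to preserve the diameter. Replace the first piece of $f$ by $(1-\lambda)\langle w,u\rangle+\lambda(T-\tau)$. All iterates are then distinct, and (3.2) is recovered as $\lambda\to0$.

Lemma 3.2 applies directly to the schedule of [3], namely $h_k=1/\sqrt{2k}$ and $\varepsilon_k\equiv\varepsilon$. Let $0<\varepsilon\le1/32$ and $n\ge2$, and take

$$a=2\varepsilon,\qquad m=\big\lfloor\min\{n/2,(32\varepsilon)^{-2}\}\big\rfloor,\qquad j=n-m.$$

Since $\Delta_j\le1$ and $S_{j+1}\le\sqrt m\,\Delta_j$, we get

$$E_n\ge\frac{\Delta_j}8\ge\frac18\sqrt{\frac m{2n}}.$$

So $E_n$ stays bounded away from zero when $n=O(\varepsilon^{-2})$. Moreover, as $\varepsilon\to0$, the inequality $E_n\le\varepsilon$ requires $n=\Omega(\varepsilon^{-4})$.

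### 3.3. The exact rates

Combining the two examples gives lower bounds for all prescribed stepsizes.

**Theorem 3.1.** *There are absolute constants $c>0$ and $n_0$ such that, for all prescribed positive step lengths and prescribed nonincreasing tolerances,*

*(a) $E_n\ge c\sqrt{\ln n/n}$ for every $n\ge n_0$;*

*(b) $\limsup_{n\to\infty}n^{1/3}E_n\ge1/64$.*

*Within this class, the order in (a) is attained by a schedule depending on $n$, and the order in (b) by a single infinite schedule.*

**Proof.** Put $G_j=1+S_j$. Lemma 3.2 with $a=4\eta$ shows that, for $\eta>0$,

$$E_n\le\eta,\quad\varepsilon_j<2\eta,\quad G_{j+1}<\frac1{16\eta}\qquad\Longrightarrow\qquad\Delta_j\le32\eta\,G_{j+1}. \tag{3.3}$$

*(a)* Let $\eta=E_n$, which is positive by Lemma 3.1. We may assume $\eta\le n^{-1/4}$. Then

$$I:=\Big\lfloor\log_2\frac1{16\eta}\Big\rfloor\ge\frac14\log_2n-5,$$

and $I\ge1$ for large $n$.

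By (3.1), there is a largest index $j_1$ with $G_{j_1}\ge2^I$, and it satisfies $\varepsilon_{j_1}<2\eta$. So (3.3) applies to every $j$ with $j_1\le j<n$.

Group these indices by the value of $\lfloor\log_2G_{j+1}\rfloor\in\{0,\dots,I-1\}$. Applying (3.3) to the smallest index of a group shows that $\sum h_j^2/G_{j+1}^2\le(64\eta)^2$ over that group. By the Cauchy–Schwarz inequality,

$$I\ln2\le\ln G_{j_1}=\sum_{j=j_1}^{n-1}\ln\Big(1+\frac{h_j}{G_{j+1}}\Big)\le\sum_{j=j_1}^{n-1}\frac{h_j}{G_{j+1}}\le64\eta\sqrt{nI}.$$

Thus $\eta\ge\frac{\ln2}{64}\sqrt{I/n}$, which proves (a).

*(b)* Suppose that $E_n\le n^{-1/3}/64$ for all large $n$. Fix a large $N$ and put $\eta=N^{-1/3}/64$. Then $E_n\le\eta$ for all $n\ge N$, and Lemma 3.1 gives $\varepsilon_k<2\eta$ for all $k\ge N$.

We claim that any block of at most $N^{2/3}$ consecutive steps with indices at least $N$ has total length at most 1. Suppose a block ending at $n-1$ violates this, and let $j$ be the largest index with $S_j>1$. Then $G_{j+1}\le2$, and (3.3) gives $S_j\le N^{1/3}\Delta_j\le1$, a contradiction.

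Hence $\sum_{k=N}^{2N-1}h_k\le2N^{1/3}$ for large $N$. Summing over powers of two gives

$$\sum_{k<2^q}h_k\le8\cdot2^{q/3}+O(1).$$

But (3.1) requires this sum to be at least $16\cdot2^{q/3}$. This proves (b).

*Attainment.* Let both sequences be positive and nonincreasing. Call an index $k$ *good* if $F(x_k)\le\varepsilon_k$. Suppose that $j<k$, that $j$ is good, that no index strictly between $j$ and $k$ is good, and that $h_j\le\varepsilon_k$. Put

$$\theta=\frac{\varepsilon_j-\varepsilon_k+h_j}{\varepsilon_j}\in(0,1],\qquad z=x_j+\theta(x^*-x_j).$$

Then $F(z)\le\varepsilon_k-h_j$ and $\|x_{j+1}-z\|\le\theta+h_j$. By (2.1) and (2.3), each step $i$ with $j<i<k$ reduces the squared distance to $z$ by at least $h_ih_j$. Consequently,

$$h_j\sum_{i=j+1}^{k-1}h_i\le(\theta+h_j)^2,\qquad F(x_k)\le\varepsilon_k+\theta. \tag{3.4}$$

For (a), let $n$ be large and take

$$m=\lfloor2n/\ln n\rfloor,\qquad\varepsilon_k\equiv\varepsilon=4/\sqrt m,\qquad h_k=\varepsilon e^{-k/m}.$$

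One of the first $m$ indices is good. Otherwise, (2.1) and (2.3) with the reference point $x^*$ would give $\varepsilon\sum_{k\le m}h_k\le1$, whereas this quantity is at least $16/e$.

Let $j$ be the last good index below $n$. Here $\theta=h_j/\varepsilon$. If $n-j>m$, then (3.4) with $k=j+m+1$ gives $mh_j^2/e\le mh_j^2/4$, which is false. So $j\ge n-m$, and (3.4) with $k=n$ yields

$$F(x_n)\le\varepsilon+e^{1-n/m}=O\big(\sqrt{\ln n/n}\big).$$

For (b), take $h_k=k^{-2/3}$ and $\varepsilon_k=3k^{-1/3}$. Over the range $n/2\le k<n$ we have $\sum h_k\varepsilon_k\to3\ln2>\frac12$ and $\sum h_k^2\to0$. By (2.1) and (2.3), this range contains a good index when $n$ is large.

Let $j$ be the last such index, and put $m=\lceil j^{2/3}\rceil$. For $j<k\le j+m+1$ we have $\theta\le(\frac23+o(1))j^{-1/3}$. If $n-j>m$, then (3.4) with $k=j+m+1$ gives

$$(1+o(1))j^{-2/3}\le\big(\tfrac49+o(1)\big)j^{-2/3},$$

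which is false. Hence $n-j\le m$, and (3.4) with $k=n$ gives $F(x_n)=O(n^{-1/3})$. $\square$

The lower bounds also hold if $\varepsilon_k$ depends on the types of the earlier steps, provided it is nonincreasing along every run. In both examples, simply read $\varepsilon_k$ as the tolerance that follows $k-1$ objective steps. So the improvement in Theorem 2.3 requires the tolerance to increase; a counter alone would not suffice.
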